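\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Moment Condition for Nearest Neighbor Prescriptions in Multistage Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the method of Bertsimas and McCord for finite-horizon optimization with auxiliary covariates, which replaces each conditional expectation in a dynamic program by a $k$-nearest neighbor ($k$NN) average. They proved strong asymptotic optimality assuming compactly supported covariates, continuous conditional means, equicontinuous costs, and exponential tails. We prove it for arbitrary distributions of the covariates and with no continuity in them. It is enough that the costs-to-go be almost surely continuous in the decision and have an envelope in $L\log^{T-1}L$, where $T\ge2$ is the number of random stages. The conclusion extends from the first decision to the entire policy. We show that this moment condition is optimal for every $T$: under any weaker one, the method can choose the wrong decision infinitely often. We also improve their finite sample regret bound for $N$ trajectories in dimension $d\ge 2$ from $\widetilde O_p(TN^{-1/(2d)})$ to $O_p(TN^{-1/(d+2)})$. This is minimax optimal in $N$, and jointly in $T$ and $N$ up to a factor $\log N$.
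\end{abstract}

\section{Introduction}

Inventory, procurement, and many other operational problems call for a sequence of decisions while information keeps arriving. Part of this information consists of covariates, such as weather or search volumes, which do not enter the cost but help to forecast the quantities that do. The law of the process is usually unknown and must be learned from past trajectories.

Bertsimas and McCord \cite{BM} proposed a simple way to do so: run the dynamic programming recursion, and at each stage average over the trajectories whose current covariate is closest to the one observed. One attraction of nearest neighbor averages is that they converge for every distribution with an integrable response \cite{Walk}. The multistage guarantee of \cite{BM} does not have this character. It controls each stage uniformly over the covariates, and this requires compactness, continuity, and light tails. In this paper we remove the first two requirements and determine exactly what remains of the third.

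\subsection{Multistage Optimization with Auxiliary Covariates}

At time $t\in\{0,\dots,T\}$ the system is in state $s_t$. We observe an uncertain quantity $Y_t$ (if $t\ge1$) and a covariate $X_t\in\R^d$ (if $t<T$), and choose $z_t\in Z_t(s_t,Y_t)$. We pay $g_t(z_t)+\ell_t(s_t,z_t,Y_t)$ and move to $s_{t+1}=f_t(z_t)$. The initial feasible set $Z_0$ is known, and $\ell_0=0$. The model of \cite{BM} is the case $\ell_t=0$. The extra term lets costs be unbounded while decisions stay in a compact set.

Write $\xi_t=(Y_t,X_t)$ for $0<t<T$, $\xi_0=X_0$, and $\xi_T=Y_T$. Fix a regular conditional law $P_t(x,\cdot)$ of $\xi_t$ given $X_{t-1}=x$, and let $P_th(x)=\E[h(\xi_t)\mid X_{t-1}=x]$. Starting from $C_T(z|x)=g_T(z)$, the full information problem is
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_t(s;y,x)&=\inf_{z\in Z_t(s,y)}\{\ell_t(s,z,y)+C_t(z|x)\},\\
G_t(z,\xi)&=g_{t-1}(z)+Q_t(f_{t-1}(z);\xi),\\
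C_{t-1}(z|x)&=P_tG_t(z,\cdot)(x),\qquad t=T,\dots,1.
\end{aligned}
\end{equation}
Its optimal value is $v^*(x_0)=\inf_{z\in Z_0}C_0(z|x_0)$.

\subsection{Related Work}

Weighted sample averages for single-stage problems were developed by Bertsimas and Kallus \cite{BK}. The pointwise convergence of a single $k$NN average for arbitrary covariate laws goes back to Devroye \cite{Dev}, and Walk \cite{Walk} proved almost sure convergence under a first moment. The closest work to ours is \cite{BM}, whose Theorems 1 and 4 we strengthen. Later consistency results for dynamic problems with side information concern other methods, such as sample robust optimization \cite{BMS} and kernel decision rules \cite{BV}. We know of no distribution-free guarantee, and no necessary moment condition, for the nested averages of \cite{BM}.

The exponent $1/(d+2)$ is classical in Lipschitz regression \cite{Stone80}. Up to logarithms, it is known for uniform $k$NN regression \cite{Jiang}, single-stage kernel prescriptions \cite{WHH}, and nearest neighbor $Q$-learning \cite{ZL}. For multistage programs, Park and Hanasusanto \cite{PH} show that a kernel method needs $\widetilde O(T^{d+3}\epsilon^{-d-2})$ transitions of a homogeneous Markov chain with bounded support and transition density bounded below. We therefore do not claim the exponent as new. Our finite sample results add the removal of all logarithms in $N$ and $T$, a version without density assumptions, and a lower bound that grows with $T$.

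Our proofs borrow several ideas. The loss of one logarithm per maximal operator is due to Jessen, Marcinkiewicz, and Zygmund \cite{JMZ}. Blackwell and Dubins \cite{BD} showed that conditioning can destroy undominated almost sure convergence, and our counterexample iterates this effect. We also use Stone's cone argument \cite{Stone77} and, as in \cite{CD}, relative deviation bounds over balls. The finite sample lower bound uses the moment matching technique of \cite{LNS,CL}.

\subsection{Contributions and Structure}

Section \ref{sec:approach} describes the method. Our contributions are as follows.
\begin{enumerate}
\item In Section \ref{sec:suff}, we prove strong asymptotic optimality under an $L\log^{T-1}L$ condition, for all covariate laws and for the whole policy (Theorem \ref{thm:main}). The main obstacle is that each estimated value function is evaluated on the very trajectories from which it was learned. These form a null set in general, so almost everywhere convergence at one stage cannot simply be passed to the next.
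\item In Section \ref{sec:nec}, we prove that no weaker moment condition suffices, even with scalar covariates and a single binary decision (Theorem \ref{thm:sharp}). Each added stage thus costs exactly one logarithm.
\item In Section \ref{sec:finite}, we prove the improved finite sample bounds (Theorem \ref{thm:rate}) and a lower bound valid for all methods (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Approach}\label{sec:approach}

The training data are the first $N$ terms of a sequence of independent copies $(\xi_0^i,\dots,\xi_T^i)$ of the trajectory $(\xi_0,\dots,\xi_T)$.

\begin{definition}
The $k$NN weight $w^t_{N,i}(x)$ is $1/k$ if $X^i_{t-1}$ is one of the $k$ points among $X^1_{t-1},\dots,X^N_{t-1}$ closest to $x$ in Euclidean distance, and $0$ otherwise. Ties are broken in favor of smaller indices. We set
\[
\hat P_th(x)=\sum_{i=1}^Nw^t_{N,i}(x)\,h(\xi_t^i).
\]
\end{definition}

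The method of \cite{BM} solves \eqref{eq:dp} with $\hat P_t$ in place of $P_t$. This defines $\hat Q_t$, $\hat G_t$, $\hat C_t$, and the value $\hat v_N(x_0)$. Unless stated otherwise, we use their choice
\begin{equation}\label{eq:k}
k=k_N=\min\{\lceil CN^\delta\rceil,N-1\},\qquad C>0,\quad\delta\in(0,1).
\end{equation}
The \emph{$k$NN policy} chooses at time $t$ a measurable minimizer of $\ell_t(s_t,z,Y_t)+\hat C_t(z|X_t)$ over the feasible set. Its first decision $\hat z_0^N(x_0)$ has regret
\[
R_N(x_0)=C_0(\hat z_0^N(x_0)|x_0)-v^*(x_0).
\]
The \emph{policy regret} $R_N^\pi(x_0)$ is the expected total cost of the policy on a fresh trajectory, given $X_0=x_0$ and the data, minus $v^*(x_0)$. If the minima are attained only to within $\epsilon_N$, the regret bounds below increase by at most $(T+1)\epsilon_N$.

\subsection{Notation}

Let $\mu_t$ be the law of $X_t$. Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$, with $r=0$ allowed. The distance from $x$ to its $k$th nearest neighbor among the $X^i_{t-1}$ is $r_t(x)$. A function of $X_t$ is also regarded as a function of $\xi_t$, so that the operators compose. We put
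\[
\Pi_{s,t}=P_1\cdots P_s\,\hat P_{s+1}\cdots\hat P_t,\qquad 0\le s\le t\le T,
\]
where empty products are the identity. The one-step error is
\[
\Gamma_t(x)=\sup_{z\in W_{t-1}}\bigl|(\hat P_t-P_t)G_t(z,\cdot)(x)\bigr|,
\]
with $W_{t-1}$ as in Assumption \ref{as:reg} below. Both $\Pi_{s,t}$ and $\Gamma_t$ depend on $N$. Suprema of Borel functions over Borel sets are universally measurable, and measurability is understood in this sense. The letter $c$ denotes a positive constant that may change from line to line.

\section{Asymptotic Optimality}

We use the optimality criterion of \cite{BM}.

\begin{definition}
The method is \emph{strongly asymptotically optimal} if, for $\mu_0$-almost every (a.e.) $x_0$, the following hold almost surely: $\hat v_N(x_0)\to v^*(x_0)$, $R_N(x_0)\to0$, and every limit point of $\hat z_0^N(x_0)$ minimizes $C_0(\cdot|x_0)$ over $Z_0$.
\end{definition}

\subsection{$k$-Nearest Neighbor Weight Functions}\label{sec:suff}

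\begin{assumption}[Regularity]\label{as:reg}
All feasible sets are nonempty and $Z_0$ is closed. For $t<T$, the feasible sets at time $t$ lie in a compact set $W_t\subset\R^p$. The functions $G_t$ and $C_t$ are real-valued and Borel.
\end{assumption}

\begin{assumption}[Almost sure continuity]\label{as:cont}
For each $t\ge1$ and $\mu_{t-1}$-a.e.\ $x$, the following holds for every $z\in W_{t-1}$: the function $G_t(\cdot,\xi)$ is continuous at $z$ for $P_t(x,\cdot)$-a.e.\ $\xi$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
For each $t\ge1$, the envelope $H_t=\sup_{z\in W_{t-1}}|G_t(z,\xi_t)|$ satisfies
\[
\E\bigl[H_t\log^{T-1}(e+H_t)\bigr]<\infty.
\]
\end{assumption}

\begin{assumption}[Markov property]\label{as:markov}
Given $X_{t-1}$, the variable $\xi_t$ is independent of $\xi_0,\dots,\xi_{t-1}$.
\end{assumption}

Assumption \ref{as:cont} permits jumps, such as a fixed shortage charge $\one\{y>z\}$ when demand has atomless conditional laws. Assumption \ref{as:markov} is what makes \eqref{eq:dp} the optimal control recursion. In this section it is needed only for statements about policies.

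\begin{theorem}\label{thm:main}
Let $T\ge2$, let $k_N$ be given by \eqref{eq:k}, and suppose Assumptions \ref{as:reg}--\ref{as:mom} hold. Then the $k$NN method is strongly asymptotically optimal. If Assumption \ref{as:markov} also holds, then $R_N^\pi(x_0)\to0$ almost surely for $\mu_0$-a.e.\ $x_0$.
\end{theorem}

This contains the multistage case of \cite[Theorem 1]{BM}. The equicontinuity assumed there implies Assumption \ref{as:cont}. By compactness it also gives finitely many points $z_j$ with $H_t\le1+\max_j|G_t(z_j,\xi_t)|$. Their distributional assumptions make the conditional mean of each $G_t(z_j,\xi_t)$ bounded and its noise uniformly subexponential, so $H_t$ has an exponential moment. Theorem \ref{thm:main} further allows polynomial tails, conditional laws that are merely measurable in $x$, and unbounded covariates such as the Gaussian ones in the experiments of \cite{BM}.

The proof uses five lemmas. The first is the standard error recursion. Unlike \cite{BM}, we take no supremum over the covariates.

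\begin{lemma}\label{lem:rec}
Under Assumption \ref{as:reg},
\begin{equation}\label{eq:first}
\max\bigl\{|\hat v_N-v^*|,\ \tfrac12R_N\bigr\}\le\sum_{t=1}^T\Pi_{0,t-1}\Gamma_t.
\end{equation}
If, in addition, Assumption \ref{as:markov} holds and each $\sup_z|G_t(z,\xi_t)-C_{t-1}(z|X_{t-1})|$ is integrable, then $\mu_0$-a.e.
\begin{equation}\label{eq:policy}
R_N\le R_N^\pi\le2\sum_{0\le s<t\le T}\Pi_{s,t-1}\Gamma_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_t(x)=\sup_{z\in W_t}|\hat C_t(z|x)-C_t(z|x)|$ for $t<T$, and $e_T=0$. Comparing infima gives $|\hat G_t-G_t|\le e_t$. Hence $e_{t-1}\le\Gamma_t+\hat P_te_t$, and
\[
e_s\le\sum_{t>s}\hat P_{s+1}\cdots\hat P_{t-1}\Gamma_t.
\]
Since $|\hat v_N-v^*|\le e_0$ and $R_N\le2e_0$, we obtain \eqref{eq:first}.

Along the policy, put $\Delta_t=\ell_t(s_t,z_t,Y_t)+C_t(z_t|X_t)-Q_t(s_t;\xi_t)$, with $Q_0=v^*$. Then $0\le\Delta_t\le2e_t(X_t)$ and $\Delta_0=R_N$. By telescoping, the total cost equals
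\[
v^*(X_0)+\sum_{t=0}^T\Delta_t+\sum_{t=0}^{T-1}\bigl(G_{t+1}(z_t,\xi_{t+1})-C_t(z_t|X_t)\bigr).
\]
The last sum consists of integrable martingale differences. Taking expectations gives $R_N\le R_N^\pi\le2\sum_sP_1\cdots P_se_s$, and \eqref{eq:policy} follows.
\end{proof}

Without continuity, $\hat P_th$ need not be uniformly close to $P_th$. It is, however, uniformly close to a local average of $P_th$. Because this holds at every $x$, it holds at the training points.

\begin{lemma}\label{lem:vc}
There is a constant $c_d$ with the following property. Fix $t\ge1$, $N\ge2$, $\eta\in(0,1)$, and a deterministic function $h$ of $\xi_t$ with values in $[0,\tau]$. Put $\beta=c_d\log(N/\eta)$, suppose $16\beta\le k\le N$, and let $\theta=4\sqrt{\beta/k}$. With probability at least $1-\eta$, the following hold for all $x\in\R^d$, with $\mu=\mu_{t-1}$ and $r=r_t(x)$.
\begin{enumerate}
\item[(a)] $\mu(B^\circ(x,r))\le2k/N$, and $i\,\mu(\{x\})\le2k$ whenever $w^t_{N,i}(x)>0$.
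\item[(b)] $\hat P_th(x)$ is within $2\tau\theta$ of a convex combination of the $\mu$-averages of $P_th$ over $B(x,r)$ and $B^\circ(x,r)$. A ball of mass zero receives weight zero.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Vapnik--Chervonenkis (VC) relative deviation inequalities \cite[Theorem 5.1]{BBL}. Consider $n$ i.i.d.\ points and a class of sets with growth function $\mathcal S$. With probability at least $1-\eta'$, the observed count $\hat\nu$ and expected count $\nu$ of every set in the class satisfy
\[
|\hat\nu-\nu|\le\sqrt{\beta\max(\hat\nu,\nu)},\qquad\text{provided }\beta\ge4\log\bigl(8\mathcal S(2n)/\eta'\bigr).
\]
This inequality gives $\sqrt\nu\le\sqrt{\hat\nu}+\sqrt\beta$, and therefore $|\hat\nu-\nu|\le\sqrt{\beta\hat\nu}+\beta$.

Apply it to the points $(X^i_{t-1},h(\xi^i_t))$ and the sets $B\times(u,\infty)$, where $B$ is an open or closed ball and $u\in\R$. The VC dimension of this class depends only on $d$. For suitable $c_d$, a union bound makes the inequality hold, with probability at least $1-\eta$, on all index blocks $\{1,\dots,m\}$ and $\{m+1,\dots,N\}$ at once.

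On this event fix $x$, and write $B=B(x,r)$ and $B^\circ=B^\circ(x,r)$. Let $m$ be the largest selected index at distance exactly $r$ from $x$. The set of selected indices is
\[
\mathcal N=\{i\le m:X^i_{t-1}\in B\}\cup\{i>m:X^i_{t-1}\in B^\circ\}.
\]
Let $\lambda=m\,\mu|_B+(N-m)\,\mu|_{B^\circ}$, with total mass $|\lambda|$. Each of the two blocks contributes at most $k$ selected points, so for every $u$,
\[
\Bigl|\#\{i\in\mathcal N:h(\xi^i_t)>u\}-\int P_t\one\{h>u\}\,d\lambda\Bigr|\le2\bigl(\sqrt{\beta k}+\beta\bigr)<k\theta\le k.
\]
Taking $u<0$ gives $\bigl||\lambda|-k\bigr|<k\theta$, so $0<|\lambda|<2k$. Thus $N\mu(B^\circ)\le2k$, which proves all of (a) if $r>0$. If $r=0$, every selected $i$ is at most $m$ and $m\mu(\{x\})=|\lambda|$, so (a) holds again.

Integrating over $u\in[0,\tau]$ gives $|\hat P_th(x)-k^{-1}\int P_th\,d\lambda|\le\tau\theta$. Replacing $k^{-1}$ by $|\lambda|^{-1}$ costs at most another $\tau\theta$, which proves (b).
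\end{proof}

Let $\mathcal E_N$ be the event that (a) holds for all $x$ and all $t$. Under \eqref{eq:k}, taking $\eta=N^{-2}$ and applying the Borel--Cantelli lemma shows that almost surely $\mathcal E_N$ occurs for all large $N$.

The next lemma handles values too large for Lemma \ref{lem:vc}. It is a multistage form of Stone's lemma. The dependence between stages is removed by erasing loops from a random walk on the training trajectories.

\begin{lemma}\label{lem:stone}
There is a constant $A_d\ge1$ with the following property. Let $0\le s\le t\le T$, let $n,\kappa$ be positive integers, and let $h\ge0$ be a deterministic function of $\xi_t$. There is a random function $F\ge0$ with
\[
\E\int F\,d\mu_0\le(2A_d)^T\,\E h(\xi_t)
\]
such that $\Pi_{s,t}h\le F$ on $\mathcal E_N$, for every $N\in[n,2n]$ with $k_N\in[\kappa,2\kappa]$.
\end{lemma}

\begin{proof}
If $s=t$, take $F=P_1\cdots P_th$. Assume $s<t$.

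\emph{Step 1: a deterministic kernel.} Define
\[
K_j(x,x',i)=\kappa^{-1}\,\one\bigl\{\mu_{j-1}(B^\circ(x,\|x-x'\|))\le4\kappa/n\bigr\}\,\one\bigl\{i\,\mu_{j-1}(\{x\})\le4\kappa\bigr\}.
\]
For the stated $N$, we have $w^j_{N,i}(x)\le K_j(x,X^i_{j-1},i)$ on $\mathcal E_N$. We claim that for every $x'$,
\begin{equation}\label{eq:kernel}
\sum_{i=1}^{2n}\int K_j(x,x',i)\,\mu_{j-1}(dx)\le A_d.
\end{equation}
The point $x=x'$ contributes at most $4$. Cover $\R^d\setminus\{x'\}$ by $\gamma_d$ cones with apex $x'$ and angular diameter less than $\pi/3$. In one such cone, let $U$ be the set of $x$ at which the first indicator equals one. For $x\in U$, the law of cosines gives
\[
U\cap B(x',\|x-x'\|)\subset B^\circ(x,\|x-x'\|).
\]
Letting $\|x-x'\|$ increase to its supremum over $U$ gives $\mu_{j-1}(U)\le4\kappa/n$. So \eqref{eq:kernel} holds with $A_d=8\gamma_d+4$.

\emph{Step 2: loop erasure.} Given the data and $x$, consider the Markov chain $I_{s+1},\dots,I_t$ on $\{1,\dots,N\}$ with
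\[
\PP(I_{s+1}=i)=w^{s+1}_{N,i}(x),\qquad\PP(I_j=i'\mid I_{j-1}=i)=w^j_{N,i'}(X^i_{j-1}).
\]
Then $\hat P_{s+1}\cdots\hat P_th(x)$ is the mean of $h(\xi_t^{I_t})$ under this chain. Put $t_1=s+1$. Given $t_l$, put $i_l=I_{t_l}$ and find the last time at which the chain equals $i_l$. If that time is $t$, stop and set $m=l$. Otherwise let $t_{l+1}$ be the following time.

The indices $i_1,\dots,i_m$ are distinct and $I_t=i_m$. For $l\ge2$, the chain moves from $i_{l-1}$ to $i_l$ at time $t_l$. By the Markov property, the probability of a given outcome $(t_l,i_l)_{l\le m}$ is at most $\PP(I_{s+1}=i_1)$ times the product of these transition probabilities. On $\mathcal E_N$, therefore, $\hat P_{s+1}\cdots\hat P_th(x)$ is at most
\[
F'(x)=\sum_{\substack{m\ge1\\ s+1=t_1<\dots<t_m\le t}}\ \sum_{\substack{i_1,\dots,i_m\le2n\\ \text{distinct}}}
K_{t_1}(x,X^{i_1}_s,i_1)\Bigl[\prod_{l=2}^mK_{t_l}\bigl(X^{i_{l-1}}_{t_l-1},X^{i_l}_{t_l-1},i_l\bigr)\Bigr]h(\xi_t^{i_m}).
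\]

\emph{Step 3: integration.} Fix the times and compute their contribution to $\E\int F'd\mu_s$. Since the indices are distinct, we may replace trajectories $i_1,\dots,i_m$ by one fixed list of $m$ independent trajectories. The indices then appear only as third arguments of the kernels, and we may drop the requirement that they be distinct.

Sum over $i_1$ and integrate over $x$. By \eqref{eq:kernel}, this replaces the first kernel by $A_d$. The first trajectory now appears only as the first argument of the second kernel, and this argument has law $\mu_{t_2-1}$. So \eqref{eq:kernel} applies again. Continuing in this way gives the bound $A_d^m\E h(\xi_t)$. There are at most $2^T$ choices of times. Take $F=P_1\cdots P_sF'$, for which $\int F\,d\mu_0=\int F'd\mu_s$.
\end{proof}

For $h\ge0$, define the maximal operator
\[
S_th(x)=\max\Bigl\{P_th(x),\ \sup_B\frac1{\mu_{t-1}(B)}\int_BP_th\,d\mu_{t-1}\Bigr\},
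\]
where $B$ ranges over open and closed balls of positive mass centered at $x$. We use two consequences of the Besicovitch covering theorem \cite[Chapter 2]{Mat}. Let $\mu$ be any probability measure on $\R^d$ and let $u\in L^1(\mu)$. First, the averages of $u$ over $B(x,r)$ tend to $u(x)$ as $r\downarrow0$, for $\mu$-a.e.\ $x$. Second, the set of $x$ at which some such average exceeds $\lambda>0$ has mass at most $c\|u\|_1/\lambda$, where $c$ depends only on $d$. Averages over open balls and over atoms are limits of these averages, so they are covered too.

\begin{lemma}\label{lem:max}
Let $t\ge1$. Let $h_n\ge0$ be a decreasing sequence of functions of $\xi_t$ that tends to zero almost surely, with $\E[h_1\log^{t-1}(e+h_1)]<\infty$. Then $S_1\cdots S_th_n\downarrow0$ $\mu_0$-a.e.
\end{lemma}

\begin{proof}
The maximal inequality gives $\mu_{j-1}(S_jh>\lambda)\le c\,\E h/\lambda$. Hence $S_j$ maps an integrable sequence that decreases to zero almost surely to one that decreases to zero almost everywhere. Since $S_jh\le\lambda+S_j(h\one\{h>\lambda\})$, we also have
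\[
\mu_{j-1}(S_jh>2\lambda)\le c\,\E[h\one\{h>\lambda\}]/\lambda.
\]
For an integer $a\ge1$, multiply by $\log^{a-1}(e+\lambda)$ and integrate over $\lambda\ge1$. This yields
\[
\int S_jh\,\log^{a-1}(e+S_jh)\,d\mu_{j-1}\le c+c\,\E[h\log^a(e+h)].
\]
Thus each of $S_t,\dots,S_2$ loses one logarithm, and each of $S_t,\dots,S_1$ is applied to an integrable sequence decreasing to zero.
\end{proof}

The last lemma bounds the nested empirical averages by nested maximal functions.

\begin{lemma}\label{lem:limsup}
Let $0\le s\le t\le T$, and let $h\ge0$ be a deterministic function of $\xi_t$ with $\E[h\log(e+h)]<\infty$. Almost surely, for $\mu_0$-a.e.\ $x_0$,
\[
\limsup_{N\to\infty}\Pi_{s,t}h(x_0)\le S_1\cdots S_th(x_0).
\]
\end{lemma}

\begin{proof}
Let $\tau_N=k_N^{1/4}$, and use $h\le\min(h,\tau_N)+h\one\{h>\tau_N\}$.

For the first term, put $u_t=\min(h,\tau_N)$ and $u_{j-1}=S_ju_j$. These functions are deterministic and take values in $[0,\tau_N]$. Apply Lemma \ref{lem:vc}(b) to them with $\eta=N^{-2}$, and write $\theta_N$ for the resulting $\theta$. Almost surely, for all large $N$ and all $j$, we have $\hat P_ju_j\le u_{j-1}+2\tau_N\theta_N$ everywhere. Also $P_ju_j\le u_{j-1}$. Since $P_j$ and $\hat P_j$ are Markov kernels,
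\[
\Pi_{s,t}u_t\le u_0+2T\tau_N\theta_N\le S_1\cdots S_th+O\bigl(k_N^{-1/4}\sqrt{\log N}\bigr).
\]

For the second term, let $n=2^j$. If $j$ is large and $N\in[n,2n]$, then $k_n\le k_N\le2k_n$. Lemma \ref{lem:stone}, applied to $h\one\{h>\tau_n\}$ with $\kappa=k_n$, gives a function $F_j$ that dominates $\Pi_{s,t}(h\one\{h>\tau_N\})$ on $\mathcal E_N$ for all these $N$. Because $\tau_{2^j}$ grows geometrically,
\[
\E\int\sum_jF_j\,d\mu_0\le(2A_d)^T\,\E\Bigl[h\sum_j\one\{h>\tau_{2^j}\}\Bigr]\le c\,\E[h\log(e+h)]<\infty.
\]
So almost surely $F_j(x_0)\to0$ for a.e.\ $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0\le s<t\le T$. We show that almost surely, for a.e.\ $x_0$,
\begin{equation}\label{eq:goal}
\Pi_{s,t-1}\Gamma_t(x_0)\to0.
\end{equation}
For an integer $b\ge1$, let $G^b$ be $G_t$ clipped to $[-b,b]$, and let $\Gamma^b$ be the one-step error of $G^b$. With $h_b=(H_t-b)^+$,
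\begin{equation}\label{eq:split}
\Gamma_t\le\Gamma^b+\hat P_th_b+P_th_b.
\end{equation}

\emph{The bounded part.} For each $n$, cover $W_{t-1}$ by finitely many nonempty Borel subsets $U$ of diameter at most $1/n$. Let $G_U^+$ and $G_U^-$ be the supremum and infimum of $G^b(z,\cdot)$ over $z\in U$. Put
\[
\omega_n(x)=\max_UP_t(G_U^+-G_U^-)(x).
\]
Then $\omega_n(x)\to0$ at every $x$ satisfying Assumption \ref{as:cont}. Indeed, by compactness, any subsequence of maximizing sets has a further subsequence converging to a point $z\in W_{t-1}$. Along it, $G_U^+-G_U^-\to0$ holds $P_t(x,\cdot)$-a.e., and bounded convergence applies.

For $\rho>0$, let $o_{n,\rho}(x)$ be the supremum of
\[
\Bigl|\frac1{\mu_{t-1}(B)}\int_BP_tG_U^\pm\,d\mu_{t-1}-P_tG_U^\pm(x)\Bigr|
\]
over the sets $U$, both signs, and all balls $B\in\{B(x,r),B^\circ(x,r)\}$ of positive mass with $\mu_{t-1}(B^\circ(x,r))\le\rho$. An empty supremum is zero. For $x$ in the support of $\mu_{t-1}$, the admissible radii tend to zero with $\rho$. By the differentiation theorem, $o_{n,\rho}\to0$ a.e.\ as $\rho\downarrow0$. Choose $\rho_n$ with $\int o_{n,\rho_n}d\mu_{t-1}\le2^{-n}$, and let
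\[
\varphi_n=\sup_{m\ge n}\bigl(\omega_m+o_{m,\rho_m}+1/m\bigr).
\]
These functions are deterministic, bounded by $4b+1$, and decrease to zero a.e.

Fix $n$. For $z\in U$, we have
\[
|(\hat P_t-P_t)G^b(z,\cdot)|\le\omega_n+\max_\pm|(\hat P_t-P_t)G_U^\pm|.
\]
Apply Lemma \ref{lem:vc} with $\eta=N^{-2}$ to the finitely many functions $G_U^\pm+b$. For large $N$ we have $2k_N/N\le\rho_n$ and $4b\theta_N\le1/n$. Hence, almost surely, $\Gamma^b\le\varphi_n$ everywhere for all large $N$. By Lemma \ref{lem:limsup},
\[
\limsup_N\Pi_{s,t-1}\Gamma^b\le S_1\cdots S_{t-1}\varphi_n\qquad\mu_0\text{-a.e.}
\]
As $n\to\infty$, the right side tends to zero a.e., by Lemma \ref{lem:max} if $t>1$ and directly if $t=1$.

\emph{The tail.} Since $T\ge2$, the function $h_b$ belongs to $L\log L$. So does $P_th_b$, by Jensen's inequality. Applying Lemma \ref{lem:limsup} to both functions and using \eqref{eq:split} and $P_th_b\le S_th_b$, we get
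\[
\limsup_N\Pi_{s,t-1}\Gamma_t\le2S_1\cdots S_th_b\qquad\mu_0\text{-a.e.}
\]
By Assumption \ref{as:mom} and Lemma \ref{lem:max}, the right side tends to zero a.e.\ as $b\to\infty$. Only countably many null sets were discarded, so \eqref{eq:goal} holds.

Lemma \ref{lem:rec} and Fubini's theorem now give the assertions about $\hat v_N$, $R_N$, and $R_N^\pi$. Finally, $P_1H_1(x_0)<\infty$ for a.e.\ $x_0$, so $C_0(\cdot|x_0)$ is continuous by Assumption \ref{as:cont} and dominated convergence. Since $Z_0$ is closed and $R_N(x_0)\to0$, every limit point of $\hat z_0^N(x_0)$ is optimal.
\end{proof}

\subsection{Necessity of the Moment Condition}\label{sec:nec}

We now show that the function $u\log^{T-1}u$ in Assumption \ref{as:mom} cannot be replaced by one that is of smaller order, even along a subsequence.

\begin{theorem}\label{thm:sharp}
Let $T\ge2$ and let $k_N$ be given by \eqref{eq:k}. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with
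\[
\liminf_{u\to\infty}\frac{\Phi(u)}{u\log^{T-1}u}=0.
\]
There is a problem with covariates in $[0,1]$ and $Z_0=\{0,1\}$ that satisfies Assumptions \ref{as:reg}, \ref{as:cont}, and \ref{as:markov}, has $\E\Phi(H_t)<\infty$ for all $t$, and has the following property. For all $x_0$ in a set of $\mu_0$-mass at least $1/2$, almost surely,
\[
\hat v_N(x_0)-v^*(x_0)=R_N(x_0)=1\quad\text{for infinitely many }N.
\]
\end{theorem}

The proof uses two lemmas. The first shows how $T$ successive conditional expectations can spread a rare event over half of the space. A sequence of partitions is called \emph{refining} if each one refines its predecessor.

\begin{lemma}\label{lem:tree}
Let $T\ge2$ and $n\ge2^T$ be integers. There are a finite probability space $\mathcal V$ with no null points, a point $o\in\mathcal V$, a set $\mathcal V^*\subset\mathcal V$, and, for $t=1,\dots,T$, refining sequences of partitions $(\mathcal A_j^t)_{j\le n^{T-1}}$ such that
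\[
\PP(o)\le(n2^n)^{-(T-1)},\qquad\PP(\mathcal V^*)\ge\tfrac12,\qquad
\max_jE_j^1\cdots E_j^T\one_{\{o\}}\ge2^{-T}2^{-(T-1)n}\ \text{ on }\mathcal V^*.
\]
Here $E_j^t$ denotes conditional expectation given $\mathcal A_j^t$.
\end{lemma}

\begin{proof}
The space is a rooted tree. Its vertices of depth $0,\dots,T-1$ are the words of these lengths in the alphabet $\{1,\dots,n\}$, and $o$ is the empty word. A word $a$ of length less than $T-1$ has children $a1,\dots,an$. A word $a$ of length $T-1$ has one child $a^*$, and these last vertices form $\mathcal V^*$.

Give a word $a$ mass $\epsilon2^{|a|}$, where $|a|$ is the sum of its letters. Give each $a^*$ mass $\epsilon^*=\epsilon2^{(T-1)n}$, and choose $\epsilon$ to make the total mass one. The words have total mass at most
\[
\epsilon\sum_{s=0}^{T-1}2^{(n+1)s}\le2^T\epsilon^*\le n^{T-1}\epsilon^*=\PP(\mathcal V^*).
\]
So $\PP(\mathcal V^*)\ge1/2$. The inequality $n^{T-1}\epsilon^*\le1$ gives the bound on $\PP(o)=\epsilon$.

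List the words of length $T-1$ in decreasing lexicographic order. Let $l_1\cdots l_{T-1}$ be the $j$th word. Put $a_s=l_1\cdots l_s$ for $0\le s\le T-1$, and $a_T=a_{T-1}^*$. For $0\le s\le T-1$, the partition $\mathcal A_j^{T-s}$ has the following cells:
\begin{itemize}
\item for each word $a$ of length $s$ that is lexicographically smaller than $a_s$, the set consisting of $a$ and all its children;
\item the set $\{a_s,a_s1,\dots,a_sl_{s+1}\}$ if $s<T-1$, or $\{a_s,a_s^*\}$ if $s=T-1$;
\item all remaining vertices as singletons.
\end{itemize}
As $j$ increases, the cell of a word of length $s$ only loses children, and these become singletons. So each sequence is refining. The cell of $a_s$ in $\mathcal A_j^{T-s}$ contains $a_{s+1}$ and has mass at most $2\PP(a_{s+1})$. Hence
\[
E_j^{T-s}\one_{\{a_s\}}\ge\frac{\PP(a_s)}{2\PP(a_{s+1})}\one_{\{a_{s+1}\}}.
\]
Composing these inequalities gives $E_j^1\cdots E_j^T\one_{\{o\}}(a_T)\ge2^{-T}\epsilon/\epsilon^*$. Every point of $\mathcal V^*$ equals $a_T$ for some $j$.
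\end{proof}

The second lemma shows that nearest neighbors on the line can imitate any refining sequence of partitions, up to a constant factor.

\begin{lemma}\label{lem:embed}
Let $\Omega$ be a standard Borel probability space. For $t=1,\dots,T$, let $(\mathcal A_j^t)_{j\ge1}$ be a refining sequence of finite Borel partitions that separates points. Let $\mathcal B_j$ be a finite Borel partition with no null cells that refines $\mathcal A_j^1,\dots,\mathcal A_j^T$. There are injective Borel maps $\chi_t:\Omega\times[0,1)\to[0,1]$ and integers $N_j\uparrow\infty$ with the following property.

Let $(\omega^i,U^i)$ be i.i.d.\ from the product of the law on $\Omega$ and the uniform law, and let $X^i_{t-1}=\chi_t(\omega^i,U^i)$. Almost surely, for all large $j$,
\begin{equation}\label{eq:imitate}
\sum_iw^t_{N_j,i}(\chi_t(\omega,u))\,h(\omega^i)\ge\tfrac18\,\E[h\mid\mathcal A_j^t](\omega)
\end{equation}
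for all $t$, all $(\omega,u)$, and all $\mathcal B_j$-measurable $h\ge0$.
\end{lemma}

\begin{proof}
We choose $N=N_j$ inductively and write $k=k_N$. For $A\in\mathcal A_j^t$, let $b$ be the integer with
\[
k/(4N)<\PP(A)2^{-b}\le k/(2N).
\]
The \emph{boxes} of stage $t$ and level $j$ are the sets $A\times I$, where $I\subset[0,1)$ is a dyadic interval of length $2^{-b}$. Since $k_N/N\to0$, we can take $N$ so large that every such $b$ exceeds $j$ and all exponents used at earlier levels. Then the boxes of each stage form a refining sequence of partitions that separates points. There are at most $4N$ boxes at level $j$ of each stage.

Let $\pi_j$ be the smallest mass of a cell of $\mathcal B_j$. A box contains at most $k/2$ of the $N$ sample points in expectation. By Chernoff's bound, it contains more than $k$ with probability at most $e^{-k/6}$. If $B\in\mathcal B_j$ and $B\subset A$, the expected count in $B\times I$ is at least $k\PP(B|A)/4$. This count falls below $k\PP(B|A)/8$ with probability at most $e^{-k\pi_j/32}$. Since $k_N$ grows as a power of $N$, we can also require
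\[
4NT\bigl(e^{-k/6}+|\mathcal B_j|e^{-k\pi_j/32}\bigr)\le2^{-j}.
\]
Almost surely, none of these deviations occurs for large $j$.

For each $t$, assign nondegenerate closed subintervals of $[0,1]$ to the boxes, level by level. Choose distinct centers for the level $j$ boxes in the interiors of their parents' intervals. Give the new intervals a common length less than $2^{-j}$, so small that they lie in their parents' intervals and all gaps between them exceed this length. Let $\chi_t(\omega,u)$ be the common point of the intervals of the boxes containing $(\omega,u)$. This map is injective, and it is Borel as a limit of simple functions.

The sample points in the level $j$ box of $(\omega,u)$ are mapped strictly closer to $\chi_t(\omega,u)$ than all other sample points. There are at most $k$ of them, so each receives weight $1/k$. The lower bounds on the counts in the sets $B\times I$ give \eqref{eq:imitate}.
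\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $u_m\to\infty$ with $\Phi(u_m)\le2^{-m}u_m\log^{T-1}u_m$. Let $n_m$ be the largest integer such that
\[
u_m\ge2\cdot16^T\,2^{(T-1)n_m}.
\]
We take $u_m$ large enough that $n_m\ge2^T+m$. Let $(\mathcal V_m,o_m,\mathcal V_m^*)$ come from Lemma \ref{lem:tree} with $n=n_m$. Then
\[
\PP(o_m)\le2^{-m-1},\qquad\PP(o_m)\le\frac{c}{u_m\log^{T-1}u_m},
\]
where $c$ depends only on $T$. On the product space $\Omega=\prod_{m\ge1}\mathcal V_m$, define
\[
Y(\omega)=\max_m\,u_m\one\{\omega_m=o_m\}.
\]
Almost surely only finitely many terms are nonzero, and we set $Y=0$ on the exceptional set. We have $\PP(Y=0)\ge1/2$ and $\E\Phi(Y)\le\Phi(0)+\sum_m\PP(o_m)\Phi(u_m)<\infty$.

For each $t$, build a sequence of partitions of $\Omega$ in phases. Phase $m$ reveals $\omega_1,\dots,\omega_{m-1}$ completely and runs through the stage $t$ partitions of Lemma \ref{lem:tree} on the coordinate $\omega_m$. These sequences are refining and separate points. For $j$ in phase $m$, let $\mathcal B_j$ reveal $\omega_1,\dots,\omega_m$. Define $X_{t-1}=\chi_t(\omega,U)$ by Lemma \ref{lem:embed}, and put $Y_T=Y(\omega)$ and $Y_t=0$ for $t<T$. An injective Borel map between standard Borel spaces has a Borel range and inverse. So each covariate determines the trajectory, the kernels $P_t$ can be taken to be point masses, and Assumption \ref{as:markov} holds.

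Let $W_t=Z_0=\{0,1\}$, $f_t(z)=z$, and $Z_t(s,y)=\{s\}$ for $t\ge1$. Let $g_0(z)=1-z$ and $\ell_T(s,z,y)=zy$, and let all other costs be zero. The only choice is between paying $1$ now and paying $Y_T$ at the end. Assumptions \ref{as:reg} and \ref{as:cont} hold, and $H_t\le\max(1,Y)$ almost surely, so $\E\Phi(H_t)<\infty$.

Consider $x_0=\chi_1(\omega,u)$, where $Y(\omega)=0$ and $\omega_m\in\mathcal V_m^*$ for infinitely many $m$. By the second Borel--Cantelli lemma, such points have mass at least $1/2$. At these points, $v^*(x_0)=C_0(1|x_0)=0$ and $C_0(0|x_0)=\hat C_0(0|x_0)=1$.

For each large $m$ with $\omega_m\in\mathcal V_m^*$, let $j$ be the index in phase $m$ that attains the maximum in Lemma \ref{lem:tree}. By independence of the coordinates, the conditional expectations of phase $m$ act on functions of $\omega_m$ exactly as in that lemma. Almost surely $Y_T^i\ge u_m\one\{\omega^i_m=o_m\}$ for all $i$ and $m$. Applying \eqref{eq:imitate} at stages $T,\dots,1$, with $N=N_j$, gives
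\[
\hat C_0(1|x_0)\ge8^{-T}\,2^{-T}2^{-(T-1)n_m}\,u_m\ge2.
\]
For these infinitely many $N$, the method chooses $z_0=0$, and $\hat v_N(x_0)=R_N(x_0)=1$.
\end{proof}

The logarithms are specific to convergence at a given $x_0$. If Assumption \ref{as:mom} is weakened to $\E H_t<\infty$, the $\mu_0$-averages of the errors in Theorem \ref{thm:main} still tend to zero in probability. Indeed, the bounded part of \eqref{eq:split} is handled as before, followed by bounded convergence. On $\mathcal E_N$, Lemma \ref{lem:stone} bounds the expected average of the remainder by $2(2A_d)^T\E h_b$, which tends to zero as $b\to\infty$.

\section{Finite Sample Guarantees}\label{sec:finite}

Rates of convergence require quantitative hypotheses. The following two correspond to Assumptions 6--8 of \cite{BM}. Write $q_t(z,\xi)=Q_t(f_{t-1}(z);\xi)$.

\begin{assumption}[Lipschitz continuity and subgaussian noise]\label{as:lip}
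For each $t\ge1$, the set $W_{t-1}$ has diameter at most $D$, and $q_t(\cdot,\xi)$ is $L$-Lipschitz on it. For each $z$, the function $P_tq_t(z,\cdot)$ is $M$-Lipschitz on the support of $\mu_{t-1}$. On this support, for all $\lambda\in\R$,
\[
\E\bigl[\exp\bigl(\lambda(q_t(z,\xi_t)-P_tq_t(z,\cdot)(x))\bigr)\mid X_{t-1}=x\bigr]\le e^{\lambda^2\sigma^2/2}.
\]
\end{assumption}

\begin{assumption}[Distribution of auxiliary covariates]\label{as:mass}
There is $\zeta>0$ such that $\mu_t(B(x,r))\ge\zeta r^d$ for all $t<T$, all $x$ in the support of $\mu_t$, and all $r\in(0,1]$.
\end{assumption}

\begin{theorem}\label{thm:rate}
Let $T\ge1$, and suppose Assumptions \ref{as:reg}, \ref{as:markov}, and \ref{as:lip} hold.
\begin{enumerate}
\item[(a)] Suppose Assumption \ref{as:mass} holds, $\alpha\in(0,1)$, and $16c_d\log(2NT/\alpha)\le k<\zeta N/2$. For every $x_0$ in the support of $\mu_0$, with probability at least $1-\alpha$,
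\[
R_N(x_0)\le cT(\sigma+LD\sqrt p)\sqrt{\frac{\log(4/\alpha)}k}+2TM\Bigl(\frac{2k}{\zeta N}\Bigr)^{1/d},
\]
where $c$ is an absolute constant.
\item[(b)] Suppose instead that $d\ge2$ and $\max_t\E\|X_t\|^a<\infty$ for some $a>d/(d-1)$. With $\delta=2/(d+2)$ in \eqref{eq:k},
\[
\int R_N\,d\mu_0\le\int R_N^\pi\,d\mu_0=O_p\bigl(N^{-1/(d+2)}\bigr).
\]
\end{enumerate}
\end{theorem}

With $\delta=2/(d+2)$, part (a) gives $R_N(x_0)=O_p(TN^{-1/(d+2)})$. The bound in \cite[Theorem 4]{BM} is $\widetilde O_p(TN^{-1/3})$ for $d=1$ and $\widetilde O_p(TN^{-1/(2d)})$ for $d\ge2$. So the logarithms disappear for all $d$, and the exponent improves for $d\ge3$. Part (b) needs neither a density nor a bounded support, although the constant we obtain there is exponential in $T$. A related moment condition appears in \cite{KKW} for a single regression.

To state the lower bound, let $\mathcal P_T$ be the class of problems whose covariates are independent and uniform on $[0,1]^d$, and which satisfy Assumptions \ref{as:reg}, \ref{as:markov}, and \ref{as:lip} with $p=M=1$ and $D=L=\sigma=2$. These problems satisfy Assumption \ref{as:mass} with $\zeta$ depending only on $d$.

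\begin{theorem}\label{thm:lower}
For each $d\ge1$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $1\le T\le N^{1/(d+2)}$, and $x_0\in[0,1]^d$. Consider any rule, possibly randomized, that chooses $z_0$ from $x_0$, the costs, the constraints, the dynamics, and $N$ trajectories. For some problem in $\mathcal P_T$, with probability at least $1/5$,
\[
C_0(z_0|x_0)-v^*(x_0)\ge c\Bigl(1+\frac T{\log N}\Bigr)N^{-1/(d+2)}.
\]
\end{theorem}

The restriction on $T$ excludes only the range in which $TN^{-1/(d+2)}>1$. Each of the two proofs uses one further lemma.

\begin{lemma}\label{lem:radius}
Let $d\ge2$, and let $\mu$ be a probability measure on $\R^d$ with a finite moment of order $a>d/(d-1)$. For $0<\rho<1/2$, put $\bar r_\rho(x)=\sup\{r:\mu(B^\circ(x,r))\le\rho\}$. Then $\int\bar r_\rho\,d\mu\le c\rho^{1/d}$, with $c$ independent of $\rho$.
\end{lemma}

\begin{proof}
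Let $U_0=B(0,1)$ and $U_j=B(0,2^j)\setminus B(0,2^{j-1})$, so that $\mu(U_j)\le c2^{-ja}$. Some fixed ball has mass at least $1/2$, so $\bar r_\rho\le c2^j$ on $U_j$. For $0<u\le c2^j$, take a maximal $u$-separated subset of $\{x\in U_j:\bar r_\rho(x)>u\}$. It has at most $(c2^j/u)^d$ points. The closed balls of radius $u$ around them cover this set, and each has mass at most $\rho$. Hence
\[
\int_{U_j}\bar r_\rho\,d\mu\le\int_0^\infty\min\bigl\{\mu(U_j),\,\rho(c2^j/u)^d\bigr\}\,du\le c2^j\rho^{1/d}\mu(U_j)^{1-1/d}.
\]
The sum over $j$ converges because $a(1-1/d)>1$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\psi:[0,1]^d\to[0,1]$ satisfy $N\int\psi^2\le1/4$. Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ whose moments agree up to order $J\ge0$. Let $X^1,\dots,X^N$ be independent and uniform. Under hypothesis $j\in\{0,1\}$, draw $\vartheta\sim\nu_j$, and then independent signs $Y^i$ with means $\vartheta\psi(X^i)$. The total variation distance between the two conditional laws of the signs given the covariates has expectation at most
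\[
\Bigl(\sum_{l>J}\frac{4^{-l}}{l!}\Bigr)^{1/2}\le0.54\cdot2^{-J}.
\]
\end{lemma}

\begin{proof}
Relative to the uniform law on $\{-1,1\}^N$, the conditional densities are
\[
\sum_{I\subset\{1,\dots,N\}}\Bigl(\int\vartheta^{|I|}d\nu_j\Bigr)\prod_{i\in I}\psi(X^i)Y^i.
\]
Total variation is at most half of the $L^2$ distance between densities. The products $\prod_{i\in I}Y^i$ are orthonormal, so its square is at most $\sum_{|I|>J}\prod_{i\in I}\psi(X^i)^2$. This has expectation at most $\sum_{l>J}(N\int\psi^2)^l/l!$. Apply Jensen's inequality and $\sum_{l>J}4^{-l}/l!\le4^{-J}(e^{1/4}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The term $g_{t-1}$ cancels in $\Gamma_t$. Almost surely, therefore, $\Gamma_t\le V_t+Mr_t$ on the support of $\mu_{t-1}$, where
\[
V_t(x)=\sup_{z\in W_{t-1}}\Bigl|\sum_iw^t_{N,i}(x)\bigl(q_t(z,\xi_t^i)-P_tq_t(z,\cdot)(X^i_{t-1})\bigr)\Bigr|.
\]
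Let $\mathcal F_{t-1}$ be generated by all training data up to time $t-1$. Given $\mathcal F_{t-1}$, the weights are fixed, and the $\xi_t^i$ are independent with laws $P_t(X^i_{t-1},\cdot)$. For fixed $z$, the sum has conditional subgaussian norm at most $c\sigma/\sqrt k$. By Hoeffding's lemma, its increments in $z$ have norm at most $cL\|z-z'\|/\sqrt k$.

Dudley's inequality in tail form \cite[Theorem 8.1.6]{Ver} implies the following. If a process on $W$ has increments of subgaussian norm at most $\Lambda\|z-z'\|$, then its oscillation has subgaussian norm at most
\[
c\Lambda\Bigl(\operatorname{diam}W+\int_0^\infty\sqrt{\log\mathcal N(W,u)}\,du\Bigr),
\]
where $\mathcal N(W,u)$ is the covering number. Here $\mathcal N(W_{t-1},u)\le(3D/u)^p$ for $u\le D$. So for each $x$,
\[
\E\bigl[\exp(V_t(x)^2/v^2)\mid\mathcal F_{t-1}\bigr]\le2,\qquad v=c(\sigma+LD\sqrt p)/\sqrt k.
\]
The quantity $\Pi_{s,t-1}V_t(x_0)$ integrates $V_t$ against a probability measure determined by $\mathcal F_{t-1}$. Jensen's inequality thus gives, with no union bound over $x$,
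\begin{equation}\label{eq:psi2}
\E\exp\bigl((\Pi_{s,t-1}V_t(x_0))^2/v^2\bigr)\le2.
\end{equation}

For (a), convexity shows that $T^{-1}\sum_t\Pi_{0,t-1}V_t(x_0)$ obeys the same bound \eqref{eq:psi2}. It is therefore at most $v\sqrt{\log(4/\alpha)}$ with probability at least $1-\alpha/2$. By Lemma \ref{lem:vc} with $\eta=\alpha/(2T)$, the event $\mathcal E_N$ has probability at least $1-\alpha/2$. On $\mathcal E_N$, Assumption \ref{as:mass} gives $\zeta\min(r_t(x),1)^d\le2k/N<\zeta$ throughout the support. Thus $r_t(x)\le(2k/(\zeta N))^{1/d}$ there, and \eqref{eq:first} proves (a).

For (b), Assumption \ref{as:lip} implies the integrability condition in Lemma \ref{lem:rec}, so \eqref{eq:policy} applies. By \eqref{eq:psi2}, $\E\int\Pi_{s,t-1}V_t\,d\mu_0\le v$. On $\mathcal E_N$ we have $r_t\le\bar r_\rho$, with $\rho=2k/N$ and $\mu=\mu_{t-1}$. For large $N$, Lemma \ref{lem:stone} with $n=N$ and $\kappa=k$, followed by Lemma \ref{lem:radius}, gives
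\[
\E\Bigl[\one_{\mathcal E_N}\int\Pi_{s,t-1}r_t\,d\mu_0\Bigr]\le c(2A_d)^T(k/N)^{1/d}.
\]
Both bounds are $O(N^{-1/(d+2)})$, and $\PP(\mathcal E_N)\to1$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon=1/\lceil N^{1/(d+2)}\rceil$. Take $W_t=\{-1,0,1\}$ and $f_t(z)=z$. For $t\ge1$, let
\[
Z_t(0,y)=\{0\},\qquad Z_t(\pm1,y)=\{-1,1\},\qquad g_t=0,\qquad\ell_t(s,z,y)=sy.
\]
Given the covariates, let the $Y_t$ be independent signs with means $m_t(X_{t-1})$. Each $m_t$ will be $1$-Lipschitz with $|m_t|\le\epsilon/2$. Setting $m_{T+1}=0$, backward induction gives
\[
Q_t(s;y,x)=sy-|s|\Bigl(|m_{t+1}(x)|+\sum_{j=t+2}^T\int|m_j|\Bigr).
\]
The expression in parentheses is at most $T\epsilon/2\le1/2$, so these problems belong to $\mathcal P_T$. Recall that any test between two laws at total variation distance $\eta$ has average error probability at least $(1-\eta)/2$.

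\emph{A bound of order $\epsilon$.} Let $Z_0=\{-1,1\}$ and $g_0=0$. Let $m_1(x)=\vartheta(\epsilon/2-\|x-x_0\|)^+$ with $\vartheta=\pm1$, and $m_t=0$ for $t>1$. Then $C_0(z|x_0)=z\vartheta\epsilon/2$, so the wrong decision has regret $\epsilon$. Since $N\epsilon^{d+2}\le1$, Lemma \ref{lem:tv} applies with $J=0$. For one of the two values of $\vartheta$, the rule errs with probability at least $0.23$.

\emph{A bound of order $T\epsilon/\log N$, for $T\ge2$.} Let $J$ be the smallest even integer with $J\ge2\log_2N$. By \cite[Lemma 1]{CL} and Bernstein's estimate for polynomial approximation of $|x|$, recalled there, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $J$ and
\[
\int|\vartheta|\,d\nu_1-\int|\vartheta|\,d\nu_0\ge c/J.
\]
Let $Z_0=\{0,1\}$ and $m_1=0$. Divide $[0,1]^d$ into $\epsilon^{-d}$ cubes $U$ of side $\epsilon$. For $2\le t\le T$, define $m_t(x)=\vartheta_{t,U}\operatorname{dist}(x,\partial U)$ for $x\in U$. These functions are $1$-Lipschitz because they vanish on the boundaries of the cubes. Under prior $j$, let the $\vartheta_{t,U}$ be independent with law $\nu_j$.

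Given the covariates, the signs belonging to different pairs $(t,U)$ are independent under each prior. By Lemma \ref{lem:tv} and subadditivity over products, the two laws of the data are within total variation $T\epsilon^{-d}2^{-J}\le2^{d+1}/N$.

Now $C_0(0|x_0)=g_0(0)$ and $C_0(1|x_0)=g_0(1)-\Theta$, where
\[
\Theta=\sum_{t=2}^T\int|m_t|=\frac{\epsilon^{d+1}}{2(d+1)}\sum_{t,U}|\vartheta_{t,U}|.
\]
The prior means $\Theta_0,\Theta_1$ of $\Theta$ differ by $\Delta=\Theta_1-\Theta_0\ge c(T-1)\epsilon/J$. Its prior variances are at most $(T-1)\epsilon^{d+2}$. By Chebyshev's inequality, under prior $j$ we have $|\Theta-\Theta_j|\le\Delta/4$ except with probability at most $cJ^2\epsilon^d$, which tends to zero uniformly in $T$.

Set $g_0(0)=0$ and $g_0(1)=(\Theta_0+\Theta_1)/2$. Outside the exceptional event, under prior $j$ the decision $z_0=1-j$ has regret at least $\Delta/4$. Averaged over the two priors, the rule therefore has regret at least $\Delta/4$ with probability $1/2-o(1)$. The same is then true for some fixed choice of the $\vartheta_{t,U}$. Taking the larger of the two bounds proves the theorem.
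\end{proof}

\section{Conclusion}

Nearest neighbor prescriptions for multistage problems are strongly asymptotically optimal without any regularity in the covariates. What the nesting of $T$ averages requires is an envelope in $L\log^{T-1}L$, and no weaker moment condition works for all distributions. Under Lipschitz, subgaussian, and mass conditions, the same method attains the minimax rate in $N$.

Three questions remain open here. The upper and lower finite sample bounds differ by a factor $\log N$ when $T$ is large. We do not know whether the exponential dependence on $T$ in Theorem \ref{thm:rate}(b) is necessary. Finally, our argument relies on the geometry of centered balls, so it does not cover the tree and forest weights that are also studied in \cite{BM}.

\end{document}
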